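# The Smallest Gap That Recency-Based Sensing Can Resolve Between a Markov Band and a Constant Band

Claude

*Autonomous unpublished manuscript*

*Abstract*—The sensing policy of Oksanen, Koivunen and Poor adds $\sqrt{\alpha\ln(t/\tau)}$, with $\alpha=1$, to the sample mean of a band last sensed at time $\tau$. It was claimed to have logarithmic weak regret for finite-state Markovian rewards. We show that a three-state reversible channel gives it linear regret for every $\alpha>0$. We then find exactly when this can happen in the two-band problem where the worse band has a constant reward. Let the better band be an ergodic finite-state chain that satisfies the spectral condition of the original analysis and has mean $\mu$ and gap $\Delta$. The policy almost surely learns every such chain in a given class if and only if $\Delta\ge\kappa\min(\mu,1-\mu)$. Here $\kappa=0$ for two-state chains, $\kappa=1/3$ for reversible chains and $\kappa=1$ for general chains. Below the threshold there is a chain on which, with positive probability, the long-run reward equals that of the worse band.

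## I. INTRODUCTION

A cognitive radio that senses one band at a time has to learn which band pays best while it is using them. The bands keep evolving when they are not observed, so this is a restless multi-armed bandit problem. A common measure of success is the weak regret, the loss relative to always using the band with the largest stationary mean. Even for independent rewards, logarithmic growth is the best that can be guaranteed [3].

The policy in [1] explores according to recency. Its bonus ignores the number of samples and depends only on the ratio of the current time to the last sensing time. If the sample means converge to the true means, a suboptimal band is sensed at geometrically spaced times. For Markovian rewards, [1, Sec. V-C] deduces this convergence from an inequality of Lezaud [6]. That inequality concerns consecutive states of a chain, whereas the policy sees the chain at times that depend on past rewards.

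In this paper we show that the conclusion is false, and that no change of the exploration constant restores it. The policy can synchronize with a channel so that it is away just when the channel is good. Against a competing band of constant reward, we determine the exact range of gaps for which this is possible, for two-state, reversible and general chains. The negative results bound the expected regret from below. The positive results are almost sure statements.

Section II reviews earlier work and Section III sets up the model. Section IV states the theorem and constructs the channels, and Section V contains the proofs. Section VI gives examples and Section VII concludes.

## II. RELATED WORK

Logarithmic weak regret is obtained for restless Markov bands in [4] by using regenerative cycles, and in [5] by using epochs of growing length. Both devices protect the estimates from the sampling pattern. The journal sequel [2] to [1] likewise adds regenerative cycles to the recency policy for two-state channels. Our results concern the unmodified policy and do not contradict [2].

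The closest negative result we know is due to Grünewälder and Khaleghi [7]. They exhibit a purpose-built sampling rule that biases a Markov arm played against a constant arm. They also point out that concentration bounds for the arms therefore cannot simply be inserted into a bandit analysis. Their observation identifies the gap in [1], but does not decide whether its policy fails. Index policies are shown to be suboptimal in [8], but relative to the best switching policy. Linear regret of standard algorithms is shown in [9] in a model where the actions drive the state. We know of no earlier proof that the policy of [1] has linear weak regret, or of thresholds such as those found here.

Our positive results borrow two ideas. Lemma 4 adapts the principle that Maxwell's demon must store or erase information [10]. Lemma 5 uses a standard exponential drift argument [11].

## III. PROBLEM FORMULATION

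### A. System Model

There are two bands. Band 2 always pays $x$. Band 1 pays $r(X_t)\in[0,1]$ in slot $t$, where $(X_t)$ is a stationary, irreducible, aperiodic Markov chain on $q$ states with transition matrix $P$ and stationary law $\pi$. Its mean reward is $\mu$, and $0<x<\mu<1$. Put
$$\Delta=\mu-x,\qquad m=\min(\mu,1-\mu),\qquad e(s)=r(s)-x .$$
We call $e(s)$ the *excess* of state $s$.

The chain is *admissible* if the second largest eigenvalue $\lambda_2$ of $P^*P$ is less than one, where $P^*$ is the adjoint in $L^2(\pi)$. This is the condition needed for [1, Lemma 2] to give exponential decay. Since $PP^*$ and $P^*P$ have the same spectrum, it is equivalent to the following.

**(C)** The graph that joins two states whenever they have a common successor is connected.

Reversible chains in our model, including all two-state chains, are admissible.

### B. Objective

Let $T_n(t)$ count the sensings of band $n$ up to slot $t$, and let $S(t)$ be the total excess collected from band 1. The total reward is $xt+S(t)$. The weak regret as defined in [1] and the actual loss of reward are, respectively,
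$$R(t)=\Delta\,\mathrm E[T_2(t)],\qquad R'(t)=\Delta t-\mathrm E[S(t)].$$
Our lower bounds apply to both.

### C. Scope of the Model

A constant reward is a special Markovian reward, so counterexamples in this model refute the general finite-state claim. The positive results are confined to this model. The radio model in [1, Sec. III] has two states per band, and we make no claim about its expected regret.

## IV. THE POLICY AND THE PROPOSED CHANNELS

The policy senses band 1 in slot 1 and band 2 in slot 2. In slot $t\ge3$ it senses the band with the larger index
$$I_n(t)=\bar x_n+\sqrt{\alpha\ln(t/\tau_n)},$$
where $\bar x_n$ is the current sample mean and $\tau_n<t$ is the last sensing time. Ties go to band 1. The policy of [1] has $\alpha=1$.

We say that the policy *learns* the chain if, almost surely,
$$\bar x_1\to\mu\qquad\text{and}\qquad T_2(t)/\ln t\to\alpha/\Delta^2 .$$
For $\alpha=1$ this is the rate predicted in [1, eq. (13)]. A sample path is *locked* if $S(t)=O(\sqrt t)$ and $T_2(t)\ge t/3-O(1)$. On a locked path the average reward tends to $x$.

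**Theorem 1.** *Fix $\alpha>0$ and $0<x<\mu<1$, and consider the admissible chains with mean reward $\mu$.*

*(a) The policy learns every two-state chain.*

*(b) If $\Delta\ge m/3$, it learns every reversible chain. If $\Delta<m/3$, there is a three-state reversible chain, not depending on $\alpha$, on which it is locked with positive probability. This probability tends to one as $\alpha\to\infty$.*

*(c) If $\Delta\ge m$, it learns every chain. If $\Delta<m$, there is a 13-state chain, not depending on $\alpha$, on which it is locked with positive probability.*

*If the policy is locked with probability $\rho$, then $\liminf R(t)/t\ge\rho\Delta/3$ and $\liminf R'(t)/t\ge\rho\Delta$.*

**The three-state channel.** On the states $0,1,2$ let
$$P=\begin{pmatrix}0&1&0\\ p&0&1-p\\ 0&1/2&1/2\end{pmatrix},\qquad e(0)=a,\quad e(1)=e(2)=-b. \tag{1}$$
This chain is reversible, and $\pi(0)=p/(3-p)$ takes every value in $(0,1/2)$ as $p$ ranges over $(0,1)$. Given $\Delta<m/3$, choose $m'$ with $(m+3\Delta)/2<m'<m$. Set $r(0)=\mu+m$, $r(1)=r(2)=\mu-m'$ and $\pi(0)=m'/(m+m')$. The mean is then $\mu$, and $a=m+\Delta$ and $b=m'-\Delta$ satisfy
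$$0<b<a<2b. \tag{2}$$

**The 13-state channel.** Let $\Delta<m$ and $\delta=\frac12\min(x,1-x)$. The sets of symbols in the table are interpreted in Section V-D. For now they serve only to define the transitions.

| State | Excess | In | Out |
|---|---|---|---|
| 1 | $h$ | $O_0$ | $F_0$ |
| 2 | $0$ | $F_0$ | $O_0$ |
| 3 | $\delta$ | $F_0$ | $O_0,D_1$ |
| 4 | $\delta$ | $O_0,D_1$ | $F_0,O_2$ |
| 5 | $2\delta$ | $F_0,O_2$ | $D_2,F_2$ |
| 6 | $-2\delta$ | $D_2,F_2$ | $O_0$ |
| 7 | $0$ | $F_0,O_0$ | $O_0,F_0$ |
| 8 | $2\delta$ | $F_0,O_0$ | $D_2,F_0$ |
| 9 | $0$ | $D_2,F_0$ | $O_2,O_0$ |
| 10 | $0$ | $O_2,O_0$ | $F_2,F_0$ |
| 11 | $0$ | $F_2,F_0$ | $D_2,O_0$ |
| 12 | $0$ | $D_2,O_0$ | $O_2,F_0$ |
| 13 | $2\delta$ | $F_0$ | $D_2$ |

Allow $s\to s'$ exactly when $\mathrm{Out}(s)\subseteq\mathrm{In}(s')$. Give $1\to2$ and $2\to1$ probability $1-\epsilon$, and spread the remaining mass of each row equally over its other allowed transitions.

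The sequences $(1,2,1)$, $(1,3,4,5,6,1)$, $(1,13,6)$ and $(1,7,7,8,\dots,12,5)$ are allowed, so the chain is irreducible and aperiodic. Every In set contains $F_0$, $O_0$ or $D_2$, so every state shares a successor with 1, 2 or 13. States 1 and 2 share the successor 7, and states 1 and 13 share the successor 9. Thus (C) holds.

Choose $h$ to make the mean excess $\Delta$. As $\epsilon\to0$, both $\pi(1)$ and $\pi(2)$ tend to $1/2$, so $h\to2\Delta<1-x$. Fix $\epsilon$ so small that $0<h<1-x$. All rewards then lie in $[0,1]$.

## V. REGRET ANALYSIS

### A. Intuition

When the sample means are nearly equal, the policy alternates between the bands. It starts sensing band 1 twice in a row when $S$ crosses a threshold of order $\sqrt t$, and each such double sensing shifts the parity of the sensed slots. In channel (1) the crossing can occur only in state 0, and the next two samples are then taken one and three slots later. The chain cannot be in state 0 at either time. The gain $a$ is followed by the loss $2b$, and $S$ falls back.

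For the positive results we first show that band 1 cannot be held far behind. We then identify chains that can cross all the remaining thresholds.

### B. Thresholds of the Policy

A *run* is a maximal sequence of consecutive slots given to band 1. A *walk* is a sequence of states joined by transitions of positive probability. The policy is deterministic, so any rule for steering the chain in response to it defines a walk. Each finite walk has positive probability.

For $j\ge2$ define
$$\theta_j(t)=\sqrt{\alpha\ln\tfrac{t}{t-j}}-\sqrt{\alpha\ln\tfrac{t}{t-1}},\qquad L_j(t)=T_1(t)\,\theta_j(t+1).$$
Suppose that the band not sensed in slot $t$ was last sensed in slot $t+1-j$. Then slot $t+1$ goes to band 1 if and only if
$$\begin{cases}S(t)\ge L_j(t),&\text{when slot $t$ went to band 1},\\ S(t)\ge -L_j(t),&\text{when slot $t$ went to band 2}.\end{cases}\tag{3}$$
We use three properties.

- **(P1)** $\theta_j(t)$ increases in $j$ and decreases in $t$.
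- **(P2)** $\frac14\sqrt{\alpha\ln(1+j/t)}\le\theta_j(t+j)\le\sqrt{\alpha\ln(1+j/t)}$.
- **(P3)** $\theta_j(t)=\sqrt{\alpha/t}\,\phi_j(1/t)$, with $\phi_j$ analytic near zero and $0<\phi_2(0)<\phi_3(0)<\cdots$.

To check them, put $f(w)=\sqrt{-\ln(1-w)}$, so that $\theta_j(1/w)=\sqrt\alpha\,(f(jw)-f(w))$. With $z=f(w)^2$ we have $wf'(w)=(\exp z-1)/(2\sqrt z)$, which increases. This gives (P1). The inequality $f(jw)\ge\sqrt j f(w)$ gives (P2), and expanding the logarithm gives (P3). If the indices are instead evaluated at the end of the preceding slot, then $\theta_j(t)=\sqrt{\alpha\ln((t-1)/(t-j))}$. This also satisfies (P1)–(P3), and the proofs are unchanged.

Since $|S|\le T_1$, (P2) shows that both bands are sensed infinitely often.

**Lemma 1.** *Fix $j\ge2$, and suppose that $T_1(t)\ge t/4$ and $T_2(t)$ is sufficiently large. Then, with constants depending only on $j$:*

*(i) $L_2(t)$ and $L_{j+1}(t)-L_j(t)$ are at least $c\sqrt{\alpha t}$, and $|L_j(t+1)-L_j(t)|=O(\sqrt{\alpha/t})$.*

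*(ii) If band 1 gets $i$ of the next $i+1$ slots, where $1\le i\le j$, then $L_j(t+i+1)>L_j(t)$.*

*Proof:* Part (i) follows from (P3). For (ii), put $n=T_1(t)$. By (P3),
$$\ln\frac{L_j(t+i+1)}{L_j(t)}\ge\frac{i}{n+i}-\frac{i+1}{2t}-O(t^{-2})\ge\frac{T_2(t)-i}{t^2}-O(t^{-2})>0.\qquad∎$$

Let $t_k$ be the time of the $k$th sensing of band 1. Put $S_k=S(t_k)$ and $d_k=\max(0,-S_k)/k$. If $S_k\ge0$, then $t_{k+1}-t_k\le2$. If $S_k<0$, then
$$t_{k+1}=t_k+\min\{j\ge2:\theta_j(t_k+j)\ge d_k\}. \tag{4}$$
In both cases (P2) gives, with $C_\alpha=\exp(16/\alpha)-1$,
$$t_kd_k^2/\alpha\le t_{k+1}-t_k\le2+C_\alpha t_kd_k^2. \tag{5}$$

**Lemma 2.** *On a path with $S_k\ge-O(\ln k)$, band 2 is eventually never sensed twice in a row. If $S_k$ is bounded, the bands eventually alternate.*

*Proof:* We have $\sum d_k^2<\infty$, so (5) gives $t_k=O(k)$. Thus $L_2$ is of order $\sqrt k$ at the times $t_k$ and $t_k+1$. Both claims follow from (3). ∎

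**Lemma 3.** *Almost surely $\limsup S(t)/t\le\Delta$. If $\liminf S(t)/t>0$ almost surely, the policy learns the chain.*

*Proof:* Let $z<z'$ be successive sensing times of band 2. If $\bar x_1-x\ge\eta>0$ at time $z'$, then $\ln(z'/z)\ge\eta^2/\alpha$ by (P2). So band 2 gets $O(\ln t)$ slots in any subinterval of $[1,t]$ on which $S\ge\eta T_1$.

Apply this after the last time in $[0,t]$ at which $S\le\eta t$. The ergodic theorem gives $S(t)\le\eta t+\Delta t+o(t)$, which proves the first claim.

If $\liminf S(t)/t>0$, the same observation gives $T_2(t)=O(\ln t)$, and hence $\bar x_1\to\mu$. Comparing the indices at $z'-1$ and at $z'$ now gives $\alpha\ln(z'/z)\to\Delta^2$, so $T_2(t)/\ln t\to\alpha/\Delta^2$. ∎

The last sentence of Theorem 1 follows from the first claim of Lemma 3 and Fatou's lemma.

### C. Locking by the Three-State Channel

Suppose that slot $t_0$ is a run of length one, that $T_1(t_0),T_2(t_0)\ge t_0/3$, and that for some $\beta\ge2$
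$$S(t_0)\ge-\beta,\qquad c\sqrt{\alpha t}>\beta+t^{1/4}\quad\text{for all }t\ge t_0. \tag{6}$$
We take $t_0$ large enough for Lemma 1 to apply and to give $L_3(t+1)>L_2(t)+1$. These last requirements are uniform in $\alpha\ge1$. Define
$$\mathcal E=\Big\{\textstyle\sum_{l=1}^ie(X_{u+2l})\ge-u^{1/4}\ \text{ for all }u\ge t_0,\ i\ge1\Big\}.$$
The chain with matrix $P^2$ is admissible and has mean excess $\Delta>0$. By [6], from any initial state, a sum of $i$ consecutive excesses of this chain is negative with probability at most $C_1\exp(-c_1i)$, for constants $C_1,c_1>0$. A violation of $\mathcal E$ requires $i\ge u^{1/4}$. A union bound therefore shows that the conditional probability of $\mathcal E$, given any history up to $t_0$, tends to one uniformly as $t_0\to\infty$.

*The path is locked on $\mathcal E$.* We proceed by induction from a run of length one at a time $t\ge t_0$, so that $S(t)<L_2(t)$. Suppose for the moment that band 2 always gives way after one slot. Band 1 is then sensed at $t+2$. Either this is again a run of length one, or $S(t+2)\ge L_2(t+2)$.

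In the second case, Lemma 1(ii) forces $X_{t+2}=0$ and $S(t+2)<L_2(t+2)+a$. Slot $t+3$ goes to band 1, slot $t+4$ goes to band 2 because $S<L_3$, and slot $t+5$ goes to band 1. No walk returns to state 0 in exactly one or three steps. By (2),
$$-2<S(t+5)=S(t+2)-2b<L_2(t+2)<L_2(t+5).$$
So slot $t+5$ is a run of length one.

From $t_0$, or from such a slot $t+5$, band 1 is sensed in every second slot until the next run of length two. On $\mathcal E$ this gives $S(u)\ge-\beta-u^{1/4}>-L_2(u)$ at each time $u$ reached by the induction. By (3), band 2 does give way after one slot, and the induction continues. All runs have length at most two and $S(t)=O(\sqrt t)$, as required.

*The starting conditions have positive probability.* Steer the chain as follows, starting in state 2. Call a sensing a *reset* if it finds state 2 and leaves $S<0$. After a reset, the next sensing time of band 1 is known and is at least two slots away. Arrange to be in state 0 at that time. Then move through state 1 to state 2, and stay there until the next reset.

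The first reset has $S=-b$. If the sensing of state 0 leaves $S<0$, the next sensing is a reset with a value $a-b>0$ higher than the previous one. Otherwise the next reset has $S\ge-2b$. Thus $-2b\le S<a$ along the whole walk, and by Lemma 2 the bands eventually alternate. A long initial segment of this walk gives the starting conditions with $\beta=2$.

*Large $\alpha$.* Fix a large odd $t_0$. For large enough $\alpha$ we have $\theta_2(t)>1$ for $3\le t\le t_0+1$, so the bands alternate through slot $t_0+1$ on every path. Also (6) holds with $\beta=t_0$. The locking probability is then at least $\mathrm P(\mathcal E)$, which can be made arbitrarily close to one. This proves the negative part of Theorem 1(b).

### D. Locking by the 13-State Channel

The symbols in the table are *modes* of the policy after a slot. The letter says whether the next slot is the first of a run ($F$), the second of a run ($D$), or goes to the other band ($O$). A subscript $i$ means that $S=W+i\delta$, where $W$ is a base level. We will maintain
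$$L_2(u)-2\delta\le W<L_2(u)\quad\text{at the first slot $u$ of every run}. \tag{7}$$
At late times, (7) and Lemma 1 have the following consequences. A run ends after its first slot if $S=W$, and continues if $S=W+2\delta$. It never has a third slot. Band 2 gives way after one slot.

Each row of the table can now be checked directly: a mode in $\mathrm{In}(s)$, followed by a slot in state $s$, produces a mode in $\mathrm{Out}(s)$. Only state 3 needs comment. There $S=W+\delta$ after the first slot of a run. If the run continues, the mode is $D_1$. If it ends, we replace $W$ by $W+\delta$, which is below $L_2(u)$, and the mode is $O_0$.

By the definition of the transitions, once the mode lies in $\mathrm{Out}(X_t)$ it continues to do so as long as (7) holds. In particular, state 1 is never sensed.

*Entering.* Start in state 7 and stay there for a long time. Then $S=0$ and the bands alternate. Follow $8,9,10,11,12,5,6,1,2,1,2,\dots$, timed so that state 1 is sensed. Now $S$ grows linearly while $L_2=O(\sqrt t)$. At the first sensing with $S\ge L_2$, move from state 1 to state 7 and stay there.

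From then on $S$ is constant. Runs have length two until one begins at a slot $t_0$ with $S<L_2(t_0)$. At that time $L_2(t_0)-S=O(t_0^{-1/2})\le\delta$. With $W=S$, the mode is $O_0\in\mathrm{Out}(7)$. This walk has positive probability, and $t_0$ can be made arbitrarily large.

*Staying.* The upper bound in (7) persists by Lemma 1(ii). At $u=t_0$, and just after each visit to state 3 at a time $u$, we have $W\ge L_2(u)-\delta$. The lower bound in (7) therefore persists if $L_2$ grows by at most $\delta$ before the next visit.

For large $t_0$ this holds whenever state 3 occurs in every interval $(u,u+u^{1/4}]$ with $u\ge t_0$, since $L_2$ changes by $O(u^{-1/4})$ in such an interval. Hitting times in a finite irreducible chain have exponential tails, so this event has conditional probability tending to one. On it the path is locked. This proves the negative part of Theorem 1(c).

### E. The Better Band Cannot Be Held Behind

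From now on the chain is any admissible chain. The next lemma says that a sampling schedule that can be run backwards creates little bias.

**Lemma 4.** *For each $G\ge1$ there is a $K$ with the following property. Let $u_0$ and $Z_0$ be deterministic, and let*
$$u_{i+1}=f_i(Z_i,u_i),\qquad Z_{i+1}=Z_i+e(X_{u_{i+1}}),\qquad 0\le i<K,$$
*where each $f_i$ is deterministic and injective in its second argument. Suppose that $1\le u_{i+1}-u_i\le G$. Then $\mathrm E[Z_K-Z_0]\ge K\Delta/2$ for every initial state $X_{u_0}$.*

*Proof:* Let $\psi(\nu)=\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu P\|\pi)$, where KL is relative entropy. By Jensen's inequality $\psi\ge0$, with equality only if $\nu/\pi$ is constant on the predecessors of each state. By (C), equality forces $\nu=\pi$. Compactness gives a constant $C$ with
$$\|\nu-\pi\|_1\le\Delta/4+C\psi(\nu)\quad\text{for all }\nu. \tag{8}$$

Put $Y_i=X_{u_i}$ and $M_i=(Z_i,u_i)$, and let $\nu_i$ be the law of $Y_i$ given $M_i$. With $H$ denoting entropy, define
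$$\Phi_i=-H(Y_i,M_i)-\mathrm E\ln\pi(Y_i)=\mathrm E\,\mathrm{KL}(\nu_i\|\pi)-H(M_i).$$
Given $M_i$, the law of $Y_{i+1}$ is $\nu_iP^{u_{i+1}-u_i}$. The pairs $(Y_{i+1},M_i)$ and $(Y_{i+1},M_{i+1})$ determine each other, because one can recover first $Z_i$ and then $u_i$. Hence
$$\Phi_{i+1}=\mathrm E\,\mathrm{KL}(\nu_iP^{u_{i+1}-u_i}\|\pi)-H(M_i)\le\Phi_i-\mathrm E\,\psi(\nu_i).$$
Now $\Phi_0\le\ln(1/\min_s\pi(s))$, and $M_K$ takes at most $(K+1)^qKG$ values. Therefore $\sum_{i<K}\mathrm E\,\psi(\nu_i)=O(\ln K)$. Since $|\mathrm E\,e(Y_{i+1})-\Delta|\le\mathrm E\|\nu_i-\pi\|_1$, (8) yields $\mathrm E[Z_K-Z_0]\ge3K\Delta/4-O(\ln K)$. ∎

**Lemma 5.** *Almost surely $S_k\ge-O(\ln k)$. Hence band 2 is eventually never sensed twice in a row.*

*Proof:* Choose $g$ so that $P^ne\ge\Delta/2$ for all $n\ge g$. Put $G=2+41C_\alpha\alpha g$ and take $K$ from Lemma 4. We claim that, given the history up to $t_k$,
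$$\mathrm E[S_{k+K}-S_k]\ge K\Delta/2\quad\text{if }k\ge KG\text{ and }S_k\le-2K. \tag{9}$$
In this situation $k\ge2K$. So for $k\le i\le k+K$ we have $S_i<0$ and $d_k/3\le d_i\le3d_k/2$.

If $t_kd_k^2\ge9\alpha g$, all $K$ waiting times are at least $g$ by (5), and (9) follows. Otherwise, (5) shows inductively that they are all at most $G$ and that $t_i\le t_k+KG\le2t_k$. By (P1), the minimum in (4) is nondecreasing in the current sensing time when the count and the sum are fixed. The next sensing time is thus an injective function of the current one, and Lemma 4 gives (9).

Put $\lambda=\Delta/(4K)$. From (9) and $|S_{k+K}-S_k|\le K$ we get, for $k\ge KG$,
$$\mathrm E\exp(-\lambda S_{k+K})\le(1-\Delta^2/16)\,\mathrm E\exp(-\lambda S_k)+\exp(3\lambda K).$$
These expectations are therefore bounded. By Markov's inequality and the Borel–Cantelli lemma, eventually $S_k\ge-(2/\lambda)\ln k$. Now apply Lemma 2. ∎

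### F. Crossing the Thresholds

Near $L_j$ the policy resembles the following *$j$-rule*. Runs are separated by single slots, and a counter $y$ accumulates the sensed excess. At slot number $j-1$ of a run, after its excess has been added, there is a *test*. If $y<0$, the test fails and the run ends. Otherwise the run lasts exactly one more slot.

We say that the chain *passes* if for every $j\ge2$ and $B>0$ there is a $K_0$ with this property: from any test with $|y|\le B$, some walk of length at most $K_0$ leads to $y\ge B$ under the $j$-rule.

**Lemma 6.** *The policy learns every admissible chain that passes.*

*Proof:* Put $J=\lceil2/\Delta\rceil$ and $C_0=\sum_{n\ge1}\max_s|P^ne(s)-\Delta|<\infty$. We will choose a block length $K$, and then a large $n_0$. Call $t$ *regular* if $T_1(t)\ge t/3$, $T_2(t)\ge n_0$ and $S(t)\ge-t^{1/4}$. By Lemma 5, almost surely all large $t$ are regular. We show that, given the history up to a regular $t$,
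$$\mathrm E[S(t+K)-S(t)]\ge1. \tag{10}$$
The strong law for martingales with bounded increments then gives $\liminf S(t)/t>0$, and Lemma 3 applies.

By Lemma 1, for large $n_0$ the thresholds $L_2,\dots,L_{J+1}$ move by less than one during the block and are more than $4K$ apart. Also, band 2 is not sensed twice in a row. If $S(t)>L_J(t)+2K$, band 2 gets at most $K/J+1$ slots. The left side of (10) is then at least $K\Delta/2-C_0-1$.

Otherwise let $j\in\{2,\dots,J\}$ be least with $S(t)\le L_j(t)+2K$. During the block the policy makes the decisions of the $j$-rule with $y=S-L_j$. (A run that is already too long ends at once.) Call a slot a *visit* if $|y|\le2$, and let $V$ be the number of visits.

Cut the block at the visits. Since $y$ moves by less than 2 per slot, it keeps its sign from one cut $\sigma$ until just before the next cut $\sigma'$. So the slots sensed in $(\sigma,\sigma']$ are those of a set $A\subseteq(\sigma,t+K]$ that is known at time $\sigma$. Write the sum of $e(X_u)-\Delta$ over these slots as the sum over $A$ minus the sum over $A\cap(\sigma',t+K]$. By the strong Markov property, each has conditional expectation at most $C_0$ in absolute value. Hence
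$$\mathrm E[S(t+K)-S(t)]\ge\Delta(K-1)/2-2C_0(1+\mathrm EV).$$
It remains to bound $\mathrm EV$ independently of $K$.

If all tests succeed, the sensing pattern has period $j+1$. Since $P^{j+1}$ is irreducible, the accumulated excess along this pattern tends to $+\infty$. Choose $B\ge2J+4$ so that it never falls below $4-B$ with probability at least $1/2$, for all $j\le J$, initial states and positions in the pattern. Let $K_0$ work for this $B$ and all $j\le J$.

Within $J+1$ slots of a visit there is a test, and there $|y|\le B$. Freeze the threshold at its current value $\ell$, and follow a walk that takes $S-\ell$ to at least $B$ under the $j$-rule. By Lemma 1(ii), the true threshold increases from test to test. The true policy can therefore disagree with the frozen rule only at a test where $\ell\le S<L_j$.

If this happens, freeze again at the current value of $L_j$ and start a new walk. A second disagreement, at a sum $S'$, would imply $0<S'-S=O(t^{-1/2})$. But $S'-S$ is a sum of at most $K_0$ values of $e$, so it lies in a fixed finite set. For large $n_0$ this is impossible.

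Let $p_0$ be the smallest positive entry of $P$. We have shown that, after any visit, with probability at least $p_0^{2K_0}/2$ the block contains no visit more than $J+1+2K_0$ slots later. Thus $\mathrm EV\le2(J+2+2K_0)p_0^{-2K_0}$, and (10) holds for large $K$. ∎

**Lemma 7.** *The chain passes in each of the following cases.*

*(i) It has two states.*

*(ii) It is reversible and has a transition $s_+\to s_-$, possibly a loop, with $e(s_+)\ge e(s_-)$ and $e(s_+)+2e(s_-)>0$.*

*Proof:* (i) Name the states so that $e(s_+)\ge e(s_-)$. Then $e(s_+)>0$, and if $s_+$ has a loop, go there and stay. Otherwise $s_-$ has a loop and $\pi(s_+)<1/2$, so $e(s_+)+e(s_-)\ge2\Delta$. Put $s_-$ in every slot given to band 2, and put $s_+,s_-,s_+,\dots$ in every run. Each run gains a positive amount.

(ii) Put $a=e(s_+)$ and $b=-e(s_-)$, so that $a>0$ and $a>2b$. Walk to $s_+$ and oscillate between $s_+$ and $s_-$. Every run of length at least two then gains at least $\min(a-b,a-2b)>0$. This settles $j\ge3$. For $j=2$, within a bounded time we either reach $B$ or reach a failed test.

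We record what oscillation does under the 2-rule. Suppose that a test occurs in a state $s$ with $e(s)\ne0$ and $y<\max(0,e(s))$. Let the chain oscillate between $s$ and a neighbor $s'$, which reversibility allows.

- If $e(s)<0$, all tests fail and $y$ decreases linearly.
- If $e(s)>0$, then $y$ climbs to a first value $y^*\in[0,e(s))$. The following test is in state $s'$ and has the value $y^*+2e(s')$. If this is negative, then $e(s')<0$ and the previous case applies. If it is nonnegative, then $e(s)+e(s')>0$. The later test values change alternately by $2e(s)$ and $2e(s')$, so all tests succeed and $y$ increases linearly.

Since $P^2$ is irreducible, we can move from a failed test toward $s_+$ in steps of two. Stop at the first test in a state of nonzero excess, and oscillate. Within a bounded time, either $y\ge B$ or there is a test with $y<-4q$.

In the latter case move to $s_-$ in fewer than $q$ steps of two, and spend $2i$ further tests there, with $i\ge0$ to be chosen. Then move to $s_+$ in fewer than $q$ steps of two and oscillate with $s_-$. Let $v<0$ be the value of $y$ on arrival at $s_+$ when $i=0$. It suffices to obtain $y^*\ge2b$.

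If $b\le0$, take $i=0$. If $b>0$, take the least $i\ge0$ with $v+(i+1)(a-2b)\ge0$. All tests on the way to $s_+$ fail, and
$$y^*=v-2ib+(i+1)a\in[2b,a).$$
The lengths of all these walks are bounded in terms of $B$ and the chain. ∎

### G. Completion of the Proof of Theorem 1

Part (a) follows from Lemmas 6 and 7(i).

For (b), let the chain be reversible and $\Delta\ge m/3$. The stationary average of $r(X_t)+r(X_{t+1})$ is $2\mu$. If every transition has this sum, an odd cycle forces $r\equiv\mu$, and Lemma 7(ii) applies. Otherwise some transition has $r(s_+)+r(s_-)>2\mu$ with $r(s_+)\ge r(s_-)$. Then $r(s_-)\ge\max(0,2\mu-1)=\mu-m$, and
$$e(s_+)+2e(s_-)>3\mu-m-3x=3\Delta-m\ge0.$$
So the chain passes in both cases, and Lemma 6 applies.

For (c), let $\Delta\ge m$. Since $\Delta<\mu$, this means $\Delta\ge1-\mu$, that is, $2\Delta\ge1-x$. Choose a state $s$ with $r(s)<1$ and a walk from $s$ to $s$ with an odd number of steps. Up to time $t$, let $U(t)$ count the pairs of consecutive slots both given to band 1. Let $U'(t)$ count the slots given to band 2 while the chain is in $s$.

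Almost surely, disjoint occurrences of the chosen walk have positive frequency. By Lemma 5, in each late occurrence either band 1 is sensed twice in a row, or the bands alternate and one end of the walk falls to band 2. Thus $\liminf(U(t)+U'(t))/t>0$. Lemma 5 also gives $T_2(t)=(t-U(t))/2+O(1)$. Consequently
$$\begin{aligned}S(t)&\ge\sum_{u\le t}e(X_u)-(1-x)T_2(t)+(1-r(s))U'(t)\\&\ge\tfrac12(1-x)U(t)+(1-r(s))U'(t)-o(t).\end{aligned}$$
Lemma 3 completes the proof. ∎

## VI. EXAMPLES

### A. Size of the Loss

Take $p=0.9$ in (1), with reward 1 in state 0 and reward 0 otherwise. This band is idle a fraction $3/7$ of the time. Section V-C uses only (2) and $\Delta>0$, so the policy has linear regret for every $x\in(1/3,3/7)$ and every $\alpha$. For $x<1/3$ it learns the same channel, by Lemmas 6 and 7.

Dividing all rewards by $\sqrt\alpha$ turns the policy with constant $\alpha$ into the policy of [1]. Hence, for $\alpha=1$, rescaled three-state instances lock with probability arbitrarily close to one.

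At $\mu=1/2$ the three thresholds in Theorem 1 are $0$, $1/6$ and $1/2$. In the 13-state example $x$ may then be any number in $(0,1/2)$. On a locked path the policy can therefore collect an arbitrarily small fraction of the best band's reward.

### B. Strictly Positive Transition Probabilities

Excluding zero transition probabilities does not rescue finite-time bounds. Let $P$ be a locking chain of the form (1), and let $\Pi$ have all rows equal to $\pi$. For a horizon $t$, put $P_t=(1-\frac1{2t})P+\frac1{2t}\Pi$. This chain is reversible and has positive entries, the same $\pi$, and no larger $\lambda_2$.

It can be coupled to agree with the original chain for $t$ slots with probability at least $1/2$. Its regret $R(t)$ is thus at least half that of the original. So even for positive matrices, the policy has no sublinear bound on $R(t)$ that depends only on $t$, $\alpha$, the rewards, $\pi$ and an upper bound on $\lambda_2$.

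## VII. CONCLUSIONS

No choice of the exploration constant gives the recency policy of [1] sublinear weak regret on all admissible finite-state channels. Against an inferior constant band, the gap needed for almost sure learning is exactly $m/3$ for reversible chains and $m$ for general admissible chains. In this setting three states are necessary and sufficient for locking. Whether several two-state bands can bias one another permanently remains open.
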